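# The Speed of Social Learning in Series-Parallel Routing Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Macault, Scarsini and Tomala showed that random demand leads short-lived travelers to learn the costs of a series-parallel network. They asked how long this takes, and what happens when observed costs are noisy. We study both questions for uncapacitated series-parallel networks with finitely many states, where only used edges are observed. With exact observations, an atomless demand $D$, and a regular class of costs (for instance, polynomials with bounded nonnegative integer coefficients and a positive linear term), the worst-case expected learning time is exactly $1/\mathbb P(D>\Lambda)$ for an explicit critical demand $\Lambda$. For such polynomials with a fixed degree bound $p\ge2$, the largest $\Lambda$ is doubly exponential in the number of edges. For these costs we also characterize the demand distributions that guarantee learning in polynomial time under Gaussian noise. Such distributions exist when the variance is proportional to the load of the edge. When it is proportional to the total demand, some games take doubly exponential time under every demand distribution.

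## 1. Introduction

A traveler who makes a single trip has no reason to try a road for the benefit of later travelers. Macault, Scarsini and Tomala (2022), henceforth MST, observed that fluctuations in demand can supply the missing exploration. On a busy day congestion pushes traffic onto unattractive roads, and their costs become public. In an uncapacitated series-parallel network with unbounded costs and full-support demand, the true costs are eventually learned.

This leaves open how busy the day must be. If the required demand is enormous, the wait may be too long for learning to matter. Noise adds a second difficulty, because the days that explore the network may also be the days with the least reliable measurements.

MST close their paper with two problems. One is to bound the speed of learning for specific classes of costs. The other is to combine random demand with noise whose variance is proportional either to the load of an edge or to the total demand.

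### 1.1. Our contribution

We consider series-parallel networks with $m$ edges, no capacity constraints, and finitely many states. Only used edges are observed.

Our first result gives the exact worst-case speed when observations are exact and the demand is atomless. It applies to the *regular* classes of costs of Definition 2. For both weak and strong learning, the worst-case expected time is $1/\mathbb P(D>\Lambda)$, where $\Lambda$ is computed by a recursion on the network. In this setting, the assumption of unbounded demand can therefore be weakened to $\mathbb P(D>\Lambda)>0$, and no smaller constant can replace $\Lambda$.

We then determine the size of $\Lambda$. Consider polynomial costs of degree at most $p$, with integer coefficients in $[0,B]$ and a positive linear term. On a fixed network, $\Lambda$ has order $B^{1+p+\dots+p^{h-1}}$, where $h$ is the nesting depth of parallel compositions. For $p\ge 2$, the largest $\Lambda$ is doubly exponential in $m$. In an example with ten edges, quadratic costs, and exponential demand of mean one, learning takes $\exp(652027)$ periods on average, and the loss in the meantime can be arbitrarily large.

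Finally, for these polynomials with $p\ge2$, we add Gaussian noise. Unbounded demand yields learning under both specifications proposed by MST, but the speeds differ sharply. We characterize the demand distributions that guarantee learning in time polynomial in $m$ and $B$.

- With no noise or with constant variance, a tail condition is necessary and sufficient.
- With variance proportional to the load, a strictly stronger condition is necessary and sufficient, and some distributions satisfy it.
- With variance proportional to the demand, no distribution works. Some two-state games require doubly exponential time under every distribution.

The intuition is as follows. A quadratic road that carries flow $y$ is used in equilibrium only if a competing linear road carries about $y^2$. Nesting this configuration squares the required demand at each level. The innermost road may thus carry a moderate load when the total demand is huge. Noise that scales with the load leaves its cost measurable on such a day, and noise that scales with the demand does not.

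### 1.2. Literature review

The closest work is MST, whose model and notions of learning we adopt. Their results are qualitative, and we know of no earlier bound on the learning time in their model. Wu and Amin (2019) study constant demand with Gaussian noise. Wu, Amin and Ozdaglar (2021) study the convergence and stability of related dynamics in general games. Meigs et al. (2020) let a planner induce exploration through recommendations, whereas information here is public.

The speed of sequential social learning with private signals is studied by Hann-Caruthers, Martynov and Tamuz (2018) and Rosenberg and Vieille (2019). In contextual bandits, Bastani, Bayati and Khosravi (2021) show that diverse contexts can make a greedy policy learn quickly. Demand plays the role of a context here.

Several of our tools are known. The composition rules for series-parallel networks are classical (see Duffin, 1965), and Cominetti, Dose and Scarsini (2024) show that equilibrium loads in these networks are monotone in the demand. Fibonacci numbers appear in resistor ladders in Morgan-Voyce (1959). Repeated squaring is the device behind Khachiyan's examples of convex programs with huge solutions (see Pataki and Touzov, 2024). The heavy-traffic exponent used in Lemma 15 appears in Colini-Baldeschi et al. (2020); we need an error term that is polynomial in the size of the network. Square roots of likelihood ratios are a standard tool for Bayesian consistency (see Walker, 2004).

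### 1.3. Outline of the paper

Sections 2 and 3 describe the static and dynamic games. Section 4 states the results and gives examples. Section 5 contains the proofs, and Section 6 discusses the assumptions.

## 2. Routing games with unknown network state

A *network* $\mathcal N$ is a directed multigraph with $m\ge2$ edges, an origin, and a destination. A *route* is a path from the origin to the destination.

**Definition 1.** A graph with an origin and a destination is *series-parallel* (SP) if it is a single edge, or a series or parallel composition of two SP graphs. We fix one such decomposition of $\mathcal N$. Each edge $e$ then determines a *chain*
$$\{e\}=G_0\subset G_1\subset\dots\subset G_r=\mathcal N,$$
where step $j$ composes $G_{j-1}$ with a subnetwork $H_j$, in series or in parallel. The *depth* $h$ of $\mathcal N$ is the largest number of maximal runs of consecutive parallel steps in a chain.

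Throughout, $\mathcal N$ is SP. Every step adds an edge, so $h\le m/2$.

A *cost function* is a continuous, strictly increasing, unbounded map $\mathbb R_+\to\mathbb R_+$. There is a finite set of $K$ states with a full-support prior $\mu$. Edge $e$ has cost function $c_e(\cdot,\theta)$ in state $\theta$, and distinct states have distinct cost profiles.

A flow splits a demand $d$ among the routes, and the *load* $x_e$ is the total flow through $e$. A flow is a *Wardrop equilibrium* for a belief $\nu$ if every used route has the least $\nu$-expected cost. Equilibria exist, and their load vector $x^*(d,\nu)$ is unique (Beckmann, McGuire and Winsten, 1956).

**Definition 2.** A class $\mathcal C$ of cost functions is *regular* if

(a) it has a pointwise least member $\ell$ and a pointwise greatest member $u$, with $\ell(0)=0<u(0)$;

(b) any two distinct members agree on an at most countable set.

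For integers $p,B\ge1$, our main example is
$$\mathcal P(p,B)=\{a_0+a_1x+\dots+a_px^p:\ a_i\in\{0,1,\dots,B\},\ a_1\ge1\},$$
for which $\ell(x)=x$ and $u(x)=B(1+x+\dots+x^p)$. Another example is the Bureau of Public Roads class
$$\mathcal B(p,B)=\{a+bx^p:\ a\in[0,B],\ b\in[1,B]\}.$$

## 3. Dynamic routing games with exact and noisy costs

The state $\Theta$ is drawn once from $\mu$. The demands $D^1,D^2,\dots$ are i.i.d. with distribution $F$ on $(0,\infty)$ and are independent of $\Theta$. We write $D$ for a generic demand.

Let $\mu^0=\mu$. In period $t$ the demand is observed and the loads $x^t=x^*(D^t,\mu^{t-1})$ are played. For every edge with $x^t_e>0$, the public then observes
$$c_e(x_e^t,\Theta)+\sigma\sqrt{w_e^t}\;\xi_e^t ,$$
where $\sigma>0$ and the $\xi^t_e$ are standard normal variables, independent of each other, of the state, and of the demands. Bayes' rule gives the next belief $\mu^t$. We consider four observation models.

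| Model | exact | constant noise | load noise | demand noise |
|---|---|---|---|---|
| $w_e^t$ | $0$ | $1$ | $x_e^t$ | $D^t$ |

*Strong learning* occurs if $\mu^t$ converges almost surely to the Dirac measure $\delta_\Theta$.

**Definition 3.** With exact observations:

(a) the *strong learning time* $\tau_{\mathrm s}$ is the first $t$ such that $\mu^t=\delta_\Theta$;

(b) the *weak learning time* $\tau_{\mathrm w}$ is the first $t$ such that the functions $x^*(\cdot,\mu^s)$ and $x^*(\cdot,\delta_\Theta)$ coincide for all $s\ge t$.

In any of the four models:

(c) the *confidence time* $T$ is the least $t$ such that $\mathbb P(\mu^t(\Theta)\ge0.9)\ge0.9$.

Clearly $\tau_{\mathrm w}\le\tau_{\mathrm s}$. Note that $T$ is deterministic.

## 4. Speed of learning in the dynamic game

Fix a regular class. For an SP graph $G$, let $\overline V_G(y)$ be the equilibrium travel time at demand $y$ when all edges have cost $u$. Let $\underline Y_G(v)$ be the demand at which the equilibrium travel time equals $v$ when all edges have cost $\ell$. Both are computed by the composition rules in Lemma 12.

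**Definition 4.** For an edge $e$, start from $(y,v)=(0,u(0))$ and follow its chain:

- at a series step, add $\overline V_{H_j}(y)$ to $v$;
- at a parallel step, add $\underline Y_{H_j}(v)$ to $y$.

Let $\Lambda_e$ be the final value of $y$. The *critical demand* is $\Lambda=\Lambda(\mathcal N,\mathcal C)=\max_e\Lambda_e$.

**Theorem 5.** *Let $\mathcal N$ be SP with $h\ge1$, let $\mathcal C$ be regular, and let $F$ be atomless. With exact observations,*
$$\sup\mathbb E[\tau_{\mathrm w}]=\sup\mathbb E[\tau_{\mathrm s}]=\frac1{\mathbb P(D>\Lambda)},$$
*where the suprema range over all games on $\mathcal N$ with costs in $\mathcal C$, and $1/0=\infty$. Games with two states suffice. If $D$ is bounded by a constant smaller than $\Lambda$, then $\tau_{\mathrm w}=\infty$ almost surely in some such game.*

The next theorem gives the size of the critical demand. The symbol $\asymp$ denotes equality up to constant factors.

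**Theorem 6.**

(a) *Fix $p$ and an SP network of depth $h\ge1$. As $B\to\infty$,*
$$\Lambda(\mathcal N,\mathcal P(p,B))\asymp B^{1+p+\dots+p^{h-1}},\qquad \Lambda(\mathcal N,\mathcal B(p,B))\asymp B^{h/p}.$$

(b) *For even $m$, let $\Lambda^{(m)}$ be the largest critical demand among SP networks with $m$ edges.*

- *For $\mathcal P(1,1)$, we have $\Lambda^{(m)}=\mathrm{Fib}_{m+1}-1$, where $\mathrm{Fib}_1=\mathrm{Fib}_2=1$.*
- *For $\mathcal P(p,B)$ with fixed $p\ge2$ and $B$, we have $\log\log\Lambda^{(m)}=\frac m2\log p+O(\log\log m)$ as $m\to\infty$.*
- *For the class $\{x,\exp x\}$, the value $\Lambda^{(m)}$ is at least the $(m/2)$-fold iterate of $\exp$ at $0$.*

We now turn to noisy observations.

**Theorem 7.** *Let $p\ge2$, and consider games with costs in $\mathcal P(p,B)$ on an SP network $\mathcal N$.*

(a) *If $F$ has unbounded support, then strong learning occurs in each of the three noisy models.*

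(b) *Assume demand noise, $B\ge2$, and $h\ge1$. There is a two-state game in which, for every $F$,*
$$T\ge2\sigma^2\,\Lambda(\mathcal N,\mathcal P(p,B-1)).$$
*Conversely, for a suitable constant demand, every game has $T\le1+\sigma^2(mB)^{O(p^h)}$, where the implied constant depends only on $p$.*

Fix $p$, $\sigma$, and an observation model. Call $F$ *fast* if there is a constant $C$ such that $T\le(mB)^C$ for every $m\ge 2$, every $B$, and every game with costs in $\mathcal P(p,B)$ on an SP network with $m$ edges.

**Theorem 8.** *Let $p\ge2$.*

(a) *With exact observations or constant noise, $F$ is fast if and only if there is $C>0$ such that, for all integers $n\ge2$,*
$$\mathbb P\big(D\ge2^{2^n}\big)\ge n^{-C}.\tag{H}$$

(b) *With load noise, $F$ is fast if and only if there is $C>0$ such that, for all integers $n\ge2$ and all $\alpha,z\in[1,2^n]$,*
$$\mathbb P\big(z\le D^{1/\alpha}\le n^Cz\big)\ge n^{-C}.\tag{S}$$

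(c) *With demand noise, no $F$ is fast.*

### 4.1. Slow and fast learning

The *ladder* $L_h$ has vertices $o_h,\dots,o_1$ and a destination. The origin is $o_h$. For $j<h$, the $j$-th *spine road* goes from $o_{j+1}$ to $o_j$. For $j\le h$, the $j$-th *side road* goes from $o_j$ to the destination. One further edge $e$ goes from $o_1$ to the destination. The ladder is SP and has $2h$ edges. The chain of $e$ alternately adds a side road in parallel and a spine road in series.

**Example 9 (Ten roads).** On $L_5$, let the spine roads cost $x+x^2$ and the side roads cost $a+x$, where $a>0$. Edge $e$ costs $x$ or $2a+2+x$, with equal probability.

By Lemma 12, when $e$ is about to be used, the flows through $o_1,\dots,o_5$ are
$$1,\quad4,\quad27,\quad806,\quad652027.$$
With exact observations and exponential demand of mean one, the expected learning time is therefore $\exp(652027)$.

Until then, every traveler takes a side road and pays at least $a$. In the good state, on any day with $D\le1$, informed travelers would pay at most $9$. Since $a$ is arbitrary, the slow convergence can come with an arbitrarily large loss on ordinary days.

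**Example 10 (A distribution satisfying (S)).** Let $\log\log D$ have density $(1+s)^{-2}$ on $\mathbb R_+$. Given $n,\alpha,z$, put $s_*=\log(\alpha\log(n^4z))$, which lies in $[1,2n]$. Since $\log(n^4z)\ge(1+4/n)\log z$ and $\log(1+4/n)\ge 1/n$, the event $\{z\le D^{1/\alpha}\le n^4z\}$ contains $\{s_*-1/n\le\log\log D\le s_*\}$. Its probability is at least $n^{-1}(1+2n)^{-2}\ge n^{-6}$. Hence (S) holds with $C=6$.

**Example 11 (A heavy tail is not enough).** Condition (S) implies (H), by taking $z=2$ and $\alpha=2^n$. The converse is false. Let $D=2^{2^j}$ with probability $1/(j(j+1))$, for $j\ge1$. Then (H) holds with $C=1$. For $\alpha=1$, $n=2^{j+1}$ and $z=2\cdot2^{2^j}$, the event in (S) has probability zero once $j$ is large. This distribution is fast under constant noise but not under load noise.

## 5. Proofs

We first describe how equilibrium loads depend on the demand. Fix a cost profile $c$. For a subnetwork $G$ of the decomposition, let $V_G(y)$ be the least route cost in the equilibrium of $G$ with demand $y$. Let $Y_G$ be the inverse of $V_G$, extended by $Y_G(v)=0$ for $v\le V_G(0)$.

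**Lemma 12.**

(a) *$V_G$ is continuous, strictly increasing, and unbounded. The functions $V$ add in a series composition, and the functions $Y$ add in a parallel composition. Raising edge costs weakly raises $V_G$ and weakly lowers $Y_G$.*

(b) *Given $e$ and $x\ge0$, set $(y_0,v_0)=(x,c_e(x))$ and*
$$(y_j,v_j)=\begin{cases}(y_{j-1},\ v_{j-1}+V_{H_j}(y_{j-1}))&\text{at a series step,}\\ (y_{j-1}+Y_{H_j}(v_{j-1}),\ v_{j-1})&\text{at a parallel step.}\end{cases}\tag{5.1}$$
*Then $v_j=V_{G_j}(y_j)$. The function $d_e(x)=y_r$ is continuous, strictly increasing, and unbounded. The equilibrium load of $e$ at demand $d$ is $0$ if $d\le d_e(0)$, and $d_e^{-1}(d)$ otherwise.*

*Proof.* (a) A flow is an equilibrium of a series composition exactly when it induces equilibria on both parts. In a parallel composition, each part with positive flow must in addition be no more costly than the other. This gives the two addition rules, and the remaining claims follow by induction.

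(b) By the same description and induction on $j$, the equilibrium of $G_j$ with demand $y_j$ has travel time $v_j$ and puts load $x$ on $e$. The function $d_e(x)-x$ is continuous, nonnegative, and nondecreasing. This proves the claims for $d\ge d_e(0)$.

If $e$ has load $x>0$ at some demand $d$, then every $G_j$ carries positive flow, and the equilibrium conditions force these flows to follow (5.1). Hence $d=d_e(x)>d_e(0)$. ∎

The *extreme profile* for $e$ assigns $u$ to $e$ and to every $H_j$ added in series, and $\ell$ to every $H_j$ added in parallel. By Lemma 12, it maximizes $d_e(x)$ among profiles that lie between $\ell$ and $u$. For this profile, $d_e(0)=\Lambda_e$. Expected costs lie between $\ell$ and $u$ under every belief.

**Proof of Theorem 5.** Suppose $D^t>\Lambda$. Whatever the belief $\mu^{t-1}$, every edge is used, and its load is an injective function of $D^t$ on $(\Lambda,\infty)$. For each edge, there are at most countably many loads at which two distinct candidate cost functions agree. Since $D^t$ is atomless and independent of the past, these loads are almost surely avoided. The observations then identify $\Theta$. Thus $\mathbb E[\tau_{\mathrm s}]\le1/\mathbb P(D>\Lambda)$.

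For the lower bound, choose $e$ with $\Lambda_e=\Lambda$. Since $h\ge1$ and $u(0)>0$, we have $\Lambda>0$, so the chain of $e$ has a parallel step. Give the other edges their costs in the extreme profile. Let $e$ have cost $\ell$ with probability $\varepsilon$ and cost $u$ otherwise.

The functions $\underline Y_{H_j}$ are strictly increasing on $\mathbb R_+$. By (5.1), $d_e(0)$ is therefore a continuous and strictly increasing function of $c_e(0)$. Its value $\Lambda'_\varepsilon$ under the prior differs from its value in either state, and $\Lambda'_\varepsilon\uparrow\Lambda$ as $\varepsilon\downarrow0$.

Until a demand exceeds $\Lambda'_\varepsilon$, edge $e$ is unused, the belief equals the prior, and $x^*(\cdot,\mu^t)\ne x^*(\cdot,\delta_\Theta)$. Hence
$$\mathbb E[\tau_{\mathrm w}]\ge1/\mathbb P(D>\Lambda'_\varepsilon).$$
The right side tends to $1/\mathbb P(D>\Lambda)$ because $F$ is atomless. If $D$ is bounded by a constant below $\Lambda$, then for small $\varepsilon$ no demand exceeds $\Lambda'_\varepsilon$. ∎

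**Proof of Theorem 6.** If all costs lie between $\ell$ and $u$, then
$$\ell(y/m)\le V_G(y)\le m\,u(y).$$
Indeed, some edge carries at least $y/m$, no edge carries more than $y$, and a route has at most $m$ edges. The same argument gives $\overline V_G(y)\ge u(y/m)$ and $\underline Y_G(v)\ge\ell^{-1}(v/m)$. Define the increasing functions
$$\varphi_+(y)=m\,\ell^{-1}(m\,u(y)),\qquad\varphi_-(y)=\ell^{-1}\big(u(y/m)/m\big).$$

Series steps leave $y$ unchanged. Suppose a run of parallel steps takes $(y,v)$ to $(y',v)$. Since $v_j=V_{G_j}(y_j)$, we have $\ell(y'/m)\le v\le m\,u(y)$, so $y'\le\varphi_+(y)$. In the extreme profile, $v\ge u(y/m)$ at the start of every run, so $y'\ge\varphi_-(y)$. As $\varphi_+(y)\ge y$, the $h$-fold iterates satisfy
$$d_e(x)\le\varphi_+^{h}(x),\qquad\varphi_-^{h}(0)\le\Lambda\le\varphi_+^{h}(0).\tag{5.2}$$

(a) With constants depending only on $m$ and $p$, we have $\varphi_\pm(y)\asymp B(1+y)^p$ for $\mathcal P(p,B)$ and $\varphi_\pm(y)\asymp B^{1/p}(1+y)$ for $\mathcal B(p,B)$. Now apply (5.2).

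(b) Consider $\mathcal P(1,1)=\{x,1+x\}$. If $H$ has $s$ edges, then $\overline V_H(y)\le s(1+y)$ and $\underline Y_H(v)\le sv$. The pair $(1+y,v)$ in Definition 4 is thus bounded by the result of $m-1$ moves from $(1,1)$, each of which adds one coordinate to the other. By induction, after $i$ moves the larger coordinate is at most $\mathrm{Fib}_{i+2}$ and the smaller is at most $\mathrm{Fib}_{i+1}$. The ladder alternates the moves and attains $1+y=\mathrm{Fib}_{m+1}$.

For $\mathcal P(p,B)$ with $p\ge2$, put $A=(p+1)m^2B$. Then $\varphi_+(y)\le A\max(1,y)^p$, so under every belief
$$d_e(x)\le\big(A\max(1,x)\big)^{p^h}.\tag{5.3}$$
Together with $h\le m/2$, this gives the upper bound.

For the lower bounds, let $\lambda_j$ be the value of $y$ after the $j$-th side road of $L_{m/2}$. Since $\ell(x)=x$, we have $\lambda_1=u(0)\ge1$ and $\lambda_{j+1}\ge\lambda_j+u(\lambda_j)$. For polynomials this yields $\lambda_2\ge4$ and $\lambda_j\ge4^{p^{j-2}}$ for $j\ge2$. For $\{x,\exp x\}$ it yields $\lambda_1=\exp 0$ and $\lambda_{j+1}\ge\exp\lambda_j$. ∎

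From now on $p\ge2$ and the costs in each state belong to $\mathcal P(p,B)$. In a noisy model, define the information accumulated against a state $\theta$ by
$$I^t(\theta)=\sum_{s\le t}\ \sum_{e:\,x_e^s>0}\frac{\big(c_e(x^s_e,\theta)-c_e(x^s_e,\Theta)\big)^2}{\sigma^2w_e^s}.$$
Put $Z=(40K)^3$. Since $K\le(B+1)^{(p+1)m}$, we have $\log Z=O(m\log(B+1))$.

**Lemma 13.**

(a) *In a noisy model, $\mu^t(\theta)\to0$ almost surely on the event $\{I^t(\theta)\to\infty\}$. Moreover, with probability at least $0.95$,*
$$\mu^t(\theta)\le Z\,\mu(\theta)\exp(-I^t(\theta)/4)\quad\text{for all }t\text{ and all }\theta\ne\Theta.\tag{5.4}$$

(b) *Suppose there are two equiprobable states and $T<\infty$. Let $W$ be a measurable set of demands. Suppose that, under every belief, a period with demand outside $W$ adds at most $\iota$ to the information. Then*
$$0.8\le T\,\mathbb P(D\in W)+\tfrac12\sqrt{T\iota}.\tag{5.5}$$
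*With exact observations, (5.5) holds with $\iota=0$ if no edge with uncertain cost is used at demands outside $W$.*

*Proof.* (a) Condition on $\Theta$, and let $Q^t$ be the likelihood ratio of $\theta$ to $\Theta$. Each observation multiplies $Q^t$ by $\exp(a\xi-a^2/2)$ and adds $a^2$ to $I^t(\theta)$, where $a$ is determined before the standard normal variable $\xi$ is drawn. Hence $\sqrt{Q^t}\exp(I^t(\theta)/8)$ is a nonnegative martingale of mean one. It is almost surely bounded, and $\mu^t(\theta)\le\mu(\theta)Q^t/\mu(\Theta)$. This gives the first claim.

By the maximal inequality, the martingale ever exceeds $40K$ with probability at most $1/(40K)$. Also, $\mu(\Theta)<1/(40K)$ with probability at most $1/40$. A union bound gives (5.4).

(b) Let $P_1,P_2$ be the laws of the first $T$ periods in the two states, and let $E=\{\mu^T(\theta_1)\ge0.9\}$. The definition of $T$ gives $\frac12P_1(E)+\frac12(1-P_2(E))\ge0.9$, that is, $P_1(E)-P_2(E)\ge0.8$.

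The demand sequence has the same law in both states, and it meets $W$ with probability at most $T\,\mathbb P(D\in W)$. Conditional on a sequence that avoids $W$, the chain rule bounds the Kullback–Leibler divergence between the two laws by $T\iota/2$. Pinsker's inequality then bounds their total variation distance by $\frac12\sqrt{T\iota}$. In the exact case the two conditional laws coincide. ∎

For $\bar x\ge2B+1$, call a period a *peak of level $\bar x$* if its demand is at least $(A\bar x)^{p^h}$. By (5.3), all loads in such a period are at least $\bar x$, whatever the belief.

Let $q$ be the difference of two distinct members of $\mathcal P(p,B)$. Its coefficients are integers of absolute value at most $B$. If it has degree $k\ge1$, then $|q(x)|\ge x^k-Bx^k/(x-1)$ for $x>1$. Hence, for $x\ge2B+1$,
$$|q(x)|\ge1,\qquad\text{and}\qquad|q(x)|\ge x/2\ \text{ if }q\text{ is not constant}.\tag{5.6}$$

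**Proof of Theorem 7.** (a) Some bounded interval of demands has positive probability and produces only peaks of level $2B+1$. It is visited infinitely often. By (5.6), each visit adds at least a fixed positive amount to $I^t(\theta)$ for every $\theta\ne\Theta$. Lemma 13(a) applies.

(b) Let $\Lambda'=\Lambda(\mathcal N,\mathcal P(p,B-1))$. Take the extreme profile of $\mathcal P(p,B-1)$ for an edge $e$ attaining $\Lambda'$. Obtain a second, equiprobable state by adding $1$ to the cost of $e$. Under every belief, $e$ is used only when $D^t>\Lambda'$. So each period adds at most $1/(\sigma^2\Lambda')$ to the information. Inequality (5.5) with $W=\varnothing$ gives $T\ge2.56\,\sigma^2\Lambda'$.

For the converse, take the constant demand $d=(A(2B+1))^{p^h}$. By (5.6), $I^t(\theta)\ge t/(\sigma^2d)$ for all $\theta\ne\Theta$. Then (5.4) gives $T\le\lceil4\sigma^2d\log(10Z)\rceil$. ∎

Theorem 8 requires two more lemmata. The first builds a game whose informative demands lie in a prescribed window. The second shows that every edge of every SP network has such a window.

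**Lemma 14.** *Let $n\ge2$ and $\alpha,z\in[1,2^n]$. There is a game on a ladder with at most $2(p+2)n$ edges, with costs in $\mathcal P(p,2)$ and two equiprobable states that differ only by the constant $1$ on edge $e$, such that under every belief:*

(a) *$e$ is unused if $d^{1/\alpha}<z$;*

(b) *for every $R\ge48$, the load of $e$ is at least $R/48$ if $d^{1/\alpha}>Rz$.*

*Proof.* Choose the integer $k\le n$ with $p^k\le\alpha<p^{k+1}$, and put $z'=z^{\alpha/p^k}\le2^{pn}$. Let $e$ cost $1+x$ or $2+x$, and let the side roads cost $x$. The first $i$ spine roads cost $x$, where $i$ is chosen below. The remaining $k$ spine roads cost $x+x^p$.

Under any belief, $e$ has expected cost $a+x$ with $a\in[1,2]$. After the first side road, (5.1) gives $(y,v)=(2x+a,x+a)$. Both coordinates lie between $1$ and $2x+2$. After every side road we have $1\le v\le y$.

Each linear spine road, together with the next side road, maps $(y,v)$ to $(2y+v,\,y+v)$. Let $f_i$ be the first coordinate after $i$ such maps starting from $(1,1)$. Then $f_0=1$ and $2f_i\le f_{i+1}\le3f_i$. The least $i$ with $f_i\ge z'$ thus satisfies $i\le pn$ and $f_i\le3z'$. By linearity, after these $i$ levels,
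$$z'\le y\le6(x+1)z'.$$

Each of the remaining levels maps $y$ to $2y+v+y^p\in[y^p,4y^p]$. Therefore
$$z'\le d_e(x)^{1/p^k}\le24(x+1)z'.$$

The left inequality at $x=0$ gives (a). If $d^{1/\alpha}>Rz$, then $d^{1/p^k}>Rz'$. The equilibrium load $x$ of $e$ satisfies $d\le d_e(x)$, so $x\ge R/24-1\ge R/48$. The ladder has $2(1+i+k)\le2(p+2)n$ edges. ∎

**Lemma 15.** *Let $g$ be a profile in $\mathcal P(p,B)$ with zero constant terms, and let $e$ be an edge. There are numbers*
$$1\le X\le(mB)^{O(1)},\qquad1\le\alpha\le p^m,\qquad1\le z\le(mB)^{O(m)}$$
*with the following property. For every cost profile $c$ with $|c_f-g_f|\le2B$ on $\mathbb R_+$ for all edges $f$, and for every $R\ge1$, the equilibrium load of $e$ lies in $[X,2RX]$ whenever $z\le d^{1/\alpha}\le Rz$. The implied constants depend only on $p$.*

*Proof. Step 1: rough bounds.* For a subnetwork $G$, let $k_G$ be the minimum, over the routes of $G$, of the largest degree of a $g_f$ on the route. We claim that
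$$V_G(y)\le2mB(1+y)^{k_G},\qquad y\le m\,(V_G(y)+2B)^{1/k_G}.\tag{5.7}$$
The first inequality follows by bounding the cost of a minimizing route. The second is trivial for $y<m$. For $y\ge m$, every route contains an edge of degree at least $k_G$. One of these edges carries at least $y/m$, and so costs at least $(y/m)^{k_G}-2B$.

*Step 2: $V_G$ is close to a monomial.* We show by induction that there are $\kappa_G>0$ and $E_G$, independent of $c$, such that
$$|V_G(y)-\kappa_Gy^{k_G}|\le E_G(1+y)^{k_G-1/p}\qquad\text{for all }y\ge0.\tag{5.8}$$
Once (5.8) holds for $G$, letting $y\to\infty$ in (5.7) gives $m^{-p}\le\kappa_G\le2mB$.

For a single edge $f$, take the leading coefficient of $g_f$ and $E_G=2B$. Now let $G$ be composed of $G'$ and $G''$, with exponents $k'\le k''$. We mark the other quantities of the two parts by primes as well, and write $k=k_G$.

- *Series.* Here $k=k''$. Take $\kappa_G=\kappa'+\kappa''$ if $k'=k''$, and $\kappa_G=\kappa''$ otherwise. Then $E_G=E'+E''+2mB$ works.

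- *Parallel, with $k'=k''$.* Choose $\lambda\in(0,1)$ such that $\kappa'\lambda^k=\kappa''(1-\lambda)^k$, and call this value $\kappa_G$. Compared with the split $(\lambda y,(1-\lambda)y)$, the equilibrium sends weakly more flow to one part and weakly less to the other. So $V_G(y)$ lies between $V_{G'}(\lambda y)$ and $V_{G''}((1-\lambda)y)$. Then $E_G=\max(E',E'')$ works.

- *Parallel, with $k'<k''$.* Here $k=k'$, and we take $\kappa_G=\kappa'$. Let $s$ be the equilibrium flow through $G''$. If $s>0$, then $V_{G''}(s)=V_G(y)$. Since $k/k''\le1-1/p$, (5.7) gives
$$s\le4m^2B(1+y)^{1-1/p}.$$
If $s<y$, then $V_G(y)=V_{G'}(y-s)$. If $s=y$, then $0\le V_G(y)\le V_{G'}(0)\le E'$. In both cases
$$|V_G(y)-\kappa'(y-s)^k|\le E'(1+y)^{k-1/p}.$$
As $y^k-(y-s)^k\le p\,y^{k-1}s$, the value $E_G=E'+8pm^3B^2$ works.

The errors accumulate additively, so $E_G\le8pm^4B^2$ for every $G$. Hence there is $X$ with $1\le X\le(mB)^{O(1)}$ such that, for all $G$ and all $y\ge X$,
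$$|\log V_G(y)-\log\kappa_G-k_G\log y|\le\frac1{8m}.\tag{5.9}$$

*Step 3: following the chain.* Run (5.1) from some $x\ge X$. Then every $y_j\ge X$. At a parallel step, $V_{G_j}(y_j)=V_{G_{j-1}}(y_{j-1})$, so (5.9) gives
$$\log y_j=\rho_j(\log y_{j-1}+\gamma_j+\varepsilon_j),$$
where
$$\rho_j=\frac{k_{G_{j-1}}}{k_{G_j}}\in[1,p],\qquad\gamma_j=\frac{\log(\kappa_{G_{j-1}}/\kappa_{G_j})}{k_{G_{j-1}}},\qquad|\varepsilon_j|\le\frac1{4m}.$$
At a series step the same formula holds with $\rho_j=1$ and $\gamma_j=\varepsilon_j=0$.

Put $\alpha=\rho_1\cdots\rho_r$ and $\gamma=\sum_j\gamma_j/(\rho_1\cdots\rho_{j-1})$. These numbers do not depend on $c$, and $|\gamma|\le m\log(2m^{p+1}B)$. Since every $\rho_j\ge1$,
$$\Big|\frac{\log d_e(x)}\alpha-\log x-\gamma\Big|\le\frac14\qquad\text{for all }x\ge X.$$

Let $z=X\exp(\gamma+1/4)$. Then $1\le d_e(X)^{1/\alpha}\le z$ and $d_e(2RX)^{1/\alpha}\ge2\exp(-1/2)Rz\ge Rz$. Lemma 12(b) completes the proof. ∎

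**Proof of Theorem 8.** Implied constants may now depend on $p$, $\sigma$ and $F$. "Polynomial" means at most $(mB)^{O(1)}$.

Part (c) follows from Theorems 7(b) and 6(b), with $B=2$.

*Necessity in (a) and (b).* Suppose $F$ is fast. Then there is $C_0$ such that all the games of Lemma 14 have $T\le n^{C_0}$.

For (a), take $z=2$, $\alpha=2^n$, $W=[2^{2^n},\infty)$ and $\iota=0$. Inequality (5.5) gives $\mathbb P(D\in W)\ge0.8\,n^{-C_0}$, which implies (H).

For (b), choose $C\ge C_0+1$ so large that $n^C\ge48$ and $12n^{C_0-C}/\sigma^2\le0.09$ for all $n\ge2$. Let $W=\{d:z\le d^{1/\alpha}\le n^Cz\}$. By Lemma 14, a demand outside $W$ adds at most $\iota=48/(\sigma^2n^C)$ to the information. Then $\frac12\sqrt{T\iota}\le0.3$, and (5.5) gives $\mathbb P(D\in W)\ge0.5\,n^{-C_0}\ge n^{-C}$.

*Sufficiency in (a).* If $\log\bar x$ is polynomial, then $(A\bar x)^{p^h}\le2^{2^n}$ for a polynomial $n$. Under (H), the expected wait for a peak of level $\bar x$ is therefore polynomial.

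Take $\bar x=2B+1$. With exact observations, one peak reveals the state, by (5.6). With constant noise, each peak adds at least $1/\sigma^2$ to $I^t(\theta)$ for every $\theta\ne\Theta$. On the event (5.4), we then have $\mu^t(\Theta)\ge0.9$ at all times after $\lceil4\sigma^2\log(10Z)\rceil$ peaks. By Markov's inequality, the required peaks arrive within twenty times their expected waiting time with probability at least $0.95$. Hence $T$ is polynomial.

*Sufficiency in (b).* Let $g$ be the true cost profile with its constant terms removed. For each edge $e$, Lemma 15 provides numbers $X_e,\alpha_e,z_e$. There is a polynomial integer $n\ge2$, independent of $g$, such that all $\alpha_e,z_e\le2^n$. By (S), each window
$$W_e=\{d:z_e\le d^{1/\alpha_e}\le n^Cz_e\}$$
has probability at least $n^{-C}$. All windows lie below $\bar d=(n^C2^n)^{2^n}$. Let $M$ be a polynomial upper bound on all the numbers $2n^CX_e$, and put
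$$\eta=\frac1{20p\bar d^{\,p}},\qquad\bar x=2B+1+16\sigma^2\log(Z/\eta).$$
Then $\log\bar x$ is polynomial. We work on the event (5.4) and proceed in two phases.

First, wait for one peak of level $\bar x$. Since (S) implies (H), the expected wait is polynomial. Consider a state whose nonconstant part differs from $g$. By (5.6), the peak adds at least $\bar x/(4\sigma^2)\ge4\log(Z/\eta)$ to the information against it. From then on, these states have total posterior probability at most $\eta$. Consequently, on $[0,\bar d]$ the expected cost of each edge $f$ differs from $g_f$ by at most
$$B+\eta\,Bp\,\bar d^{\,p}\le2B.$$
Costs at loads above $\bar d$ do not affect equilibria with demand at most $\bar d$. We may therefore keep this difference constant beyond $\bar d$ and apply Lemma 15. It shows that, in every later period with demand in $W_e$, the load of $e$ lies in $[1,M]$.

Second, wait until each window has been visited $k=\lceil4\sigma^2M\log(20Z)\rceil$ more times. The windows are determined by $\Theta$, which is independent of the demands, so the expected wait is at most $mkn^C$. A false state with nonconstant part $g$ differs from the truth by a nonzero integer constant on some edge $e$. Each visit to $W_e$ adds at least $1/(\sigma^2M)$ to the information against it. After this phase, such states have total posterior probability at most $1/20$.

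At all later times, $\mu^t(\Theta)\ge1-\eta-1/20\ge0.9$. By Markov's inequality, both phases end within polynomial time with probability at least $0.95$. The event (5.4) also has probability at least $0.95$. Hence $T$ is polynomial. ∎

## 6. Concluding remarks

### 6.1. The role of the assumptions

We have assumed that unused edges are not observed, as in the verbal description and the examples of MST. Their formal definition of a history lists the costs of all edges. Under that reading, the formula for $\tau_{\mathrm s}$ in Theorem 5 still holds whenever the class has two distinct members that take the value $u(0)$ at zero, as $\mathcal P(p,B)$ does for $pB\ge2$. In the lower bound, it suffices to use these two functions as the possible costs of $e$. They cannot be told apart until the demand exceeds $\Lambda$.

The positive parts of Theorem 8 require very heavy tails. Condition (H) already implies $\mathbb E[\log(1+D)]=\infty$. Thus no exponential, lognormal, or Pareto demand is fast, in any of the four observation models.

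### 6.2. Future work

The results on noise use integer coefficients to keep distinct states apart. With real coefficients, upper bounds would have to depend on a separation parameter. We have also not treated finite capacities, where the relevant quantity is how close to capacity the demand must come. Finally, some networks that are not SP may still guarantee learning when the coefficients vary in a narrow range. It would be interesting to identify these networks and their critical demands.

## 7. List of symbols

| Symbol | Meaning |
|---|---|
| $B$, $p$ | bounds on coefficients and degree |
| $d_e(x)$ | demand at which edge $e$ carries load $x$, defined in Lemma 12 |
| $D^t$, $F$ | demand in period $t$ and its distribution |
| $G_j$, $H_j$ | subnetworks in the chain of an edge |
| $h$, $m$ | depth and number of edges |
| $I^t(\theta)$ | information accumulated against $\theta$ |
| $K$, $Z$ | number of states, and $(40K)^3$ |
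| $\ell$, $u$ | least and greatest members of a regular class |
| $L_h$ | ladder of depth $h$ |
| $T$ | confidence time |
| $V_G$, $Y_G$ | equilibrium travel time in $G$ and its inverse |
| $\Lambda$ | critical demand |
| $\mu^t$, $\Theta$ | public belief and true state |
| $\tau_{\mathrm s}$, $\tau_{\mathrm w}$ | strong and weak learning times |

## References

Bastani, H., Bayati, M., and Khosravi, K. (2021). Mostly exploration-free algorithms for contextual bandits. *Management Science*, 67:1329–1349.

Beckmann, M., McGuire, C. B., and Winsten, C. B. (1956). *Studies in the Economics of Transportation*. Yale University Press.

Colini-Baldeschi, R., Cominetti, R., Mertikopoulos, P., and Scarsini, M. (2020). When is selfish routing bad? The price of anarchy in light and heavy traffic. *Operations Research*, 68:411–434.

Cominetti, R., Dose, V., and Scarsini, M. (2024). The price of anarchy in routing games as a function of the demand. *Mathematical Programming*, 203:531–558.

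Duffin, R. J. (1965). Topology of series-parallel networks. *Journal of Mathematical Analysis and Applications*, 10:303–318.

Hann-Caruthers, W., Martynov, V. V., and Tamuz, O. (2018). The speed of sequential asymptotic learning. *Journal of Economic Theory*, 173:383–409.

Macault, E., Scarsini, M., and Tomala, T. (2022). Social learning in nonatomic routing games. *Games and Economic Behavior*, 132:221–233. arXiv:2009.11580.

Meigs, E., Parise, F., Ozdaglar, A., and Acemoglu, D. (2020). Optimal dynamic information provision in traffic routing. arXiv:2001.03232.

Morgan-Voyce, A. M. (1959). Ladder-network analysis using Fibonacci numbers. *IRE Transactions on Circuit Theory*, 6:321–322.

Pataki, G. and Touzov, A. (2024). How do exponential size solutions arise in semidefinite programming? *SIAM Journal on Optimization*, 34:977–1005.

Rosenberg, D. and Vieille, N. (2019). On the efficiency of social learning. *Econometrica*, 87:2141–2168.

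Walker, S. (2004). New approaches to Bayesian consistency. *Annals of Statistics*, 32:2028–2043.

Wu, M. and Amin, S. (2019). Learning an unknown network state in routing games. arXiv:1905.04433.

Wu, M., Amin, S., and Ozdaglar, A. (2021). Multi-agent Bayesian learning with best response dynamics: Convergence and stability. arXiv:2109.00719.
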